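# Human-AI Interactions and the Polarization Spiral

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative artificial intelligence (AI) that is retrained on its own outputs is widely expected to homogenize content. We show that rational users can make it do the opposite. We study the Bayesian model of Castro, Gao, and Martin, in which users pay for the information they give the AI, with one change: the AI samples from its posterior instead of returning the posterior mean. Such an AI reproduces the population exactly if all users exert the same effort. When users choose their effort, outputs are more dispersed than preferences, and retraining can amplify this gap by an arbitrarily large factor. For a standard normal population and a large interaction cost $\lambda$, the variance of outputs and the average utility loss reach $\lambda^{1/2-o(1)}$ infinitely often, although the average loss is at most $2$ without retraining. This holds with unlimited data, even if all past data are kept. At high costs, two natural safeguards lead to permanent polarization. Filtering the initial data sends all outputs to the two most extreme values allowed, and letting users work on their own erases the majority's tastes from the AI. The spiral disappears if the AI treats a user's effort as evidence about her preference.

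**Key words:** Human-AI interaction, Bayesian model, Posterior sampling, Polarization, Model collapse

## 1. Introduction

Content made with generative AI now enters the data on which later AIs are trained. The usual concern is that this loop removes rare content and leaves only the typical (Shumailov et al. 2024). Castro et al. (2023) give this concern an economic foundation. In their model, describing one's preference to an AI is costly, so users describe it only in part. Outputs are less diverse than preferences, and retraining can collapse them to a single point.

Their AI returns its posterior mean, and averaging reduces variance even when users make no choices at all. A generative model normally samples. An AI that samples from the correct posterior reproduces the population exactly, provided that everyone prompts with the same precision. Any distortion that remains is caused by users' choices alone. Castro et al. (2023, §3.1) raise this case and anticipate a weaker form of homogenization. We ask:

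*What do rational users do to a perfect generative model that is retrained on the content they make with it?*

The answer turns on who prompts. A user with common tastes accepts a default sample, which gives the AI back its own prior. A user with unusual tastes steers the AI, and her output moves the next prior toward her. The AI therefore learns only from those who steer it. As its prior widens, steering becomes worthwhile for slightly less unusual users, who widen it further. We call this process a *polarization spiral*. It raises a second question:

*Which safeguards stop this spiral, and do the remedies for homogenization help?*

### 1.1. Contributions

We first show that sampling reverses the static effect. At every interaction cost, outputs have a strictly larger variance than preferences (Theorem 1).

Our main result concerns the self-training loop (Theorem 2). Let $\Lambda$ be the interaction cost divided by the population variance. When $\Lambda$ is large, there are infinitely many rounds in which a share $\Lambda^{-o(1)}$ of all outputs lies at least $\Lambda^{1/4-o(1)}$ standard deviations from the mean. Almost no user wants such content. Retraining a correct AI thus multiplies the average loss by a factor that is unbounded in $\Lambda$. The theorem places no parametric restriction on the priors, and users reoptimize at every round.

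We then determine the limit of the loop in two settings. If the initial data are restricted to $[-M,M]$, the outputs converge to the two points $\pm M$ once the cost passes an explicit threshold, whose leading constant is sharp (Theorem 3). If users can work without the AI and prompting is expensive, the outputs converge to the tastes of those who opt out (Theorem 4). Finally, we identify the cause. The AI ignores what a user's effort reveals about her, and correcting this stops the spiral (Proposition 1).

## 2. Literature review

**Related studies on homogenization and model collapse.** The closest work is Castro et al. (2023), from which we take the model, the cost function, and the loop. For the posterior mean, they prove homogenization in one round, collapse in finite time for bounded populations, and a variance floor when users can opt out. They do not analyze sampling.

Statistical accounts trace collapse to estimation and approximation errors (Shumailov et al. 2024), which can be controlled by real data (Bertrand et al. 2024) or by accumulating data (Gerstgrasser et al. 2024). Taori and Hashimoto (2023) show that models that behave like calibrated samplers are stable under feedback when the distribution of inputs is fixed. Curation by a reward concentrates a model on the maximizers of that reward (Ferbach et al. 2024), while several rewards can preserve several modes (Falahati et al. 2026). Our loop has no estimation error and discards no output, and accumulating data does not stabilize it.

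**Related studies on incentives and participation.** Baumann et al. (2026) obtain welfare losses when AI quality is assumed to fall with adoption. Le (2026) studies who pays to supply fresh knowledge when copying is lossy or the world changes. In our model, copying is exact and preferences are fixed. The idea that costly participation selects extreme participants is due to Osborne et al. (2000), in a static model of meetings. Here the selection feeds back through training, and the outcome is a whole distribution.

**Related studies on the modeling approach.** The invariance of a prior under posterior sampling underlies iterated learning (Griffiths and Kalish 2007). With a common precision, our loop is the EM algorithm for a mixing distribution, and Proposition 1 applies the classical inequality for that algorithm (Csiszár and Tusnády 1984). With chosen precisions, information is missing not at random (Rubin 1976), and that inequality no longer applies. Our replacement contains a logarithmic term of the kind used for replicator dynamics (Hofbauer and Sigmund 1998).

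## 3. Model Setup

A continuum of users have preferences $\theta\sim\pi_p=\mathcal N(0,\sigma^2)$. The AI has a symmetric prior $\pi$ with finite variance. A user who knows $\theta$ and $\pi$ chooses a precision $u\in[0,\infty)$. The AI observes $u$ and the signal

$$\xi=\sqrt u\,\theta+Z,\qquad Z\sim\mathcal N(0,1).$$

It returns a draw $Y$ from the posterior

$$\pi(dy\mid\xi)\ \propto\ e^{\sqrt u\,y\xi-uy^2/2}\,\pi(dy).$$

The user minimizes her utility loss,

$$\mathcal L(\theta,u)=\underbrace{\mathbb E[(Y-\theta)^2]}_{\text{fidelity error}}+\underbrace{\tfrac{\lambda}{2}\ln(1+\sigma^2u)}_{\text{communication cost}}.\tag{1}$$

The second term is the interaction cost $\lambda>0$ times the mutual information of the signal under the population. We write $\Lambda=\lambda/\sigma^2$. A user *prompts* if $u>0$ and is *silent* if $u=0$. A silent user receives a draw from $\pi$.

A user may instead produce $Y=\theta$ by herself at a cost $\Gamma\in(0,\infty]$, and does so if $\min_u\mathcal L(\theta,u)>\Gamma$. Ties between precisions are broken by any measurable rule that treats $\theta$ and $-\theta$ alike. Optimal precisions and such rules exist (Section A). All proofs are in the Online Supplement.

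**Example 1 (Tone of a letter).** Let $\theta$ measure how formal a user wants a letter to be. Most users ask for a letter and keep the draft they receive. A user who wants a very formal or very casual letter takes the time to say so. All the letters enter the next training set.

### 3.1. Discussion of the Model

The only departure from Castro et al. (2023) is that $Y$ is a posterior draw. Our $u$ is the reciprocal of their noise variance. As in their model, the AI uses $u$ to weigh the signal and draws no inference from the choice of $u$. Section 6.2 removes this assumption.

Two benchmarks will be useful. If $\pi=\pi_p$ and all users have the same precision, then $Y\sim\pi_p$ by Bayes' rule, so retraining changes nothing. If $\pi=\pi_p$ and users optimize, the average loss is at most $2\sigma^2$ for every $\lambda$, because each user can stay silent.

## 4. Human-AI Interactions: Overdispersion

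We begin with a single round and a correct prior.

**Theorem 1 (Overdispersion).** *Let $\pi=\pi_p$. For every $\lambda>0$ and $\Gamma\in(0,\infty]$ such that a positive mass of users works with the AI, the variance of outputs is strictly larger than $\sigma^2$.*

Users near the center give the AI little information and receive outputs nearly as dispersed as the whole population. Users far from the center give more and stay far out. The first group spreads outward by more than the second contracts.

## 5. Polarization Spiral

We now let the outputs train the next AI. Throughout this section $\Gamma=\infty$, so everyone uses the AI.

### 5.1. The Self-Training Loop and Prior Dynamics

At round $t$, users solve (1) under the prior $\pi_t$. Let $\nu_t$ be the distribution of their outputs. The next prior is

$$\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\nu_t,\qquad \alpha_t\in(0,1],\qquad \sum_t\alpha_t=\infty.\tag{2}$$

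The choice $\alpha_t=1$ is the loop of Castro et al. (2023). The choice $\alpha_t=1/(t+2)$ keeps all past data, including the original data, with equal weights. Our results hold for all weights satisfying (2) and all tie-breaking rules. Define

$$\beta=\sigma(\Lambda/2)^{1/4}.$$

**Theorem 2 (Polarization Spiral).** *For every $\epsilon\in(0,1/6)$ there is $\Lambda_\epsilon$ such that the following holds when $\Lambda\ge\Lambda_\epsilon$. Let $\pi_0=\pi_p$, or more generally let $\pi_0$ be any symmetric prior with finite variance that gives positive mass to $\{2\beta\le|y|\le3\beta\}$. Then, for infinitely many $t$,*

$$\nu_t\big(|y|\ge\sigma\Lambda^{1/4-\epsilon}\big)\ \ge\ \Lambda^{-\epsilon}.$$

*In those rounds the variance of outputs is at least $\sigma^2\Lambda^{1/2-3\epsilon}$, and the average utility loss is at least $\frac12\sigma^2\Lambda^{1/2-3\epsilon}-\sigma^2$.*

The share of users whose preferences lie that far out is at most $\exp(-\Lambda^{1/2-2\epsilon}/2)$. The conclusion holds for every centered normal initial prior with positive variance, however small. In the stated generality, the exponents $1/4$ and $1/2$ cannot be raised: sampling never enlarges the support, so a prior on $[-3\beta,3\beta]$ stays there.

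The scale has a simple intuition. Under a prior with variance $a$, a small precision $u$ saves user $\theta$ about $2a\theta^2u$ and costs about $\lambda\sigma^2u/2$. Prompting therefore starts at $\theta^2\approx\lambda\sigma^2/(4a)$. Normal tails fall quickly, so most users who prompt are just beyond this threshold. They pull the prior outward until its variance catches up with them, at $a\approx\sigma\sqrt\lambda/2$.

This intuition is not a proof, because the priors do not stay normal. If a prior develops a heavy tail, common users may prompt just to avoid an extreme sample. They are far more numerous than the users at the threshold, and their prompts lower the variance. We handle both groups with the potential

$$\Psi(\pi)=\ln\pi(2\beta\le|y|\le3\beta)-4\,\pi(|y|\le\beta)-\frac{\mathbb V(\pi)^2}{1600\,\beta^4},\tag{3}$$

where $\mathbb V$ denotes variance. Users who pull outward raise the first two terms, and users who trim the tail raise the third. We show that $\Psi$ increases at every prior of small variance, whatever its shape. Since $\Psi\le0$, the variance cannot stay small.

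### 5.2. Filtered Data and Complete Polarization

A natural response to extreme outputs is to remove extreme content from the training data. If the initial data lie in $[-M,M]$, so do all later outputs. The filter then decides where the outputs end up.

**Theorem 3 (Complete Polarization).** *Let $\pi_0$ be symmetric, and let $M\in(0,\infty)$ be the largest point of its support.*

1. *If $\lambda\ge4M^4/\sigma^2+2M^2$, then every user with $|\theta|\le M$ is silent at every round, and $\nu_t$ converges weakly to $\frac12(\delta_{-M}+\delta_M)$.*
2. *The constant $4$ is sharp. Fix $\epsilon\in(0,1)$. If $\lambda=4(1-\epsilon)M^4/\sigma^2$, the ratio $M/\sigma$ is large enough, and $0$ is in the support of $\pi_0$, then this convergence fails.*

For example, train the AI on the population restricted to three standard deviations, and let $\lambda\ge342\sigma^2$. The initial prior is almost exactly correct. In the limit, every output is $3\sigma$ or $-3\sigma$. The users whose tastes were filtered out are the only ones who prompt, and they push all the mass against the filter. For large $\Lambda$, the largest $M$ allowed in item 1 satisfies $M^2\sim\sigma\sqrt\lambda/2$, the level predicted above.

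## 6. Mitigation Strategies

### 6.1. Human choice

With the posterior mean, the option to work alone keeps the variance of outputs away from zero (Castro et al. 2023, Theorem 4). With sampling, those who take this option can become the AI's only source of information.

**Theorem 4 (Human Choice Can Erase the Majority).** *Let $\pi_0=\pi_p$ and $4\sigma^2\le\Gamma<\infty$. Let $r$ be the unique positive solution of $r^2+\mathbb E[\theta^2\mid|\theta|>r]=\Gamma$. It satisfies $\Gamma/2-\sigma^2<r^2<\Gamma/2$. For all sufficiently large $\lambda$,*

$$\nu_t\longrightarrow\pi_p(\,\cdot\mid|\theta|>r)\quad\text{in total variation},$$

*and the loss of every user converges to a value larger than $\Gamma/2$.*

If $\Gamma=20\sigma^2$, the AI ends up producing only the tastes of fewer than $0.3\%$ of users. The average loss rises from at most $2\sigma^2$ to more than $10\sigma^2$. Fresh human data enter at every round, but they come from a selected group.

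### 6.2. Effort as evidence

Silence suggests that a user's tastes are common, and the AI above ignores this. Let $\mathsf m$ be the full record of an interaction: the precision and the signal, or the output if the user works alone. Users' behavior at round $t$ defines a kernel $Q_t(d\mathsf m\mid\theta)$. Call the AI *effort-aware* if it samples from the posterior given $\mathsf m$ under $\pi_t$ and $Q_t$.

**Proposition 1 (Effort-Aware Sampling Stops the Spiral).** *Suppose the AI is effort-aware and $D_{KL}(\pi_p\|\pi_0)<\infty$. For any behavior of the users,*

$$D_{KL}(\pi_p\|\pi_{t+1})\le D_{KL}(\pi_p\|\pi_t)-\alpha_tD_{KL}(\pi_pQ_t\|\pi_tQ_t).$$

*If $\pi_0=\pi_p$, then $\nu_t=\pi_p$ at every round.*

This remedy needs no new human data. It does require the AI to know how effort depends on preference.

## 7. Conclusions

Rational use of a generative AI does not by itself imply homogenization. With the same users and the same costs, averaging narrows outputs and sampling widens them. Under retraining, sampling can lose the center of the distribution and keep its extremes.

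Our results have limits. Theorem 2 proves that polarization recurs forever. It does not prove that the unrestricted loop converges, and we have no matching upper bound for $\pi_0=\pi_p$. We prove convergence only in the settings of Theorems 3 and 4. The dynamic results concern high interaction costs, where the spiral starts slowly: for $\pi_0=\pi_p$ and $\Lambda>4$, at most a share $e^{-\Lambda/8}$ of users prompts in the first round (Section B). Finally, we assume exact sampling. How this outward force interacts with the inward forces of finite data and low-temperature decoding remains open.

---

# Online Supplement

We use three standard monotonicity facts. Multiplying a distribution by a nondecreasing function and renormalizing raises it stochastically. The variable $|w+Z|$ is stochastically increasing in $|w|$. The ratio $\cosh(\zeta'z)/\cosh(\zeta z)$ is strictly increasing in $|z|$ when $\zeta'>\zeta\ge0$. We write $f^\pm=\max(\pm f,0)$.

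## A. Characterization of Users' Outputs

Fix a symmetric prior $\pi$ with variance $a$, a user $\theta\ge0$, and a precision $u>0$. Put $x=\sqrt u\,\theta$, and write $\zeta=\sqrt u\,y$ for a point $y$. Define

$$\ell_\zeta(z)=e^{-\zeta^2/2}\cosh(\zeta z),\qquad N(z)=\int\ell_{\sqrt uy}(z)\,\pi(dy),$$

$$H(w)=\mathbb E\,\frac1{N(w+Z)},\qquad a_u=\int y^2e^{-uy^2/2}\,\pi(dy).$$

The posterior given $\xi=z$ is $e^{\zeta z-\zeta^2/2}\pi(dy)/N(z)$. Let $m_2(z)$ be its second moment.

**Lemma 1 (The output distribution).**

1. *$N$ is even and nondecreasing in $|z|$, with $e^{-ua/2}\le N(0)\le1$, $N(z)\le e^{z^2/2}$, and $N(z)-N(0)\le ua\,e^{z^2/2}$. The function $H$ is even, nonincreasing in $|w|$, and at most $e^{ua/2}$.*
2. *The output $Y$ has density $k(y)=e^{x\zeta}H(x+\zeta)>0$ with respect to $\pi$. The even part of $k$ is $K(y)=\mathbb E[\ell_x(Z)\ell_\zeta(Z)/N(Z)]$.*
3. *For every symmetric Borel set $A$,*
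$$\mathbb E[Y;Y\in A]\le\mathbb E[Y\tanh(u\theta Y);Y\in A]\le u\theta\,\mathbb E[Y^2;Y\in A].$$
4. *$\mathbb EY\ge u\theta\,e^{-x^2/2}a_u/(1+ua)$.*
5. *$m_2$ is even and nondecreasing in $|z|$, with $m_2(0)\ge a_u$ and $\mathbb E\,m_2(Z)\le a$. If $ua\le1$, then $m_2(z)\le4z^2/u+2a$.*

*Proof.* *Item 1.* Jensen's inequality gives the lower bound on $N(0)$, and $\ell_\zeta(z)\le e^{z^2/2}$ always. Also $\ell_\zeta(z)-\ell_\zeta(0)\le\zeta^2e^{z^2/2}$. This is clear for $|\zeta|\ge1$, and for $|\zeta|\le1$ it follows from $\cosh(\zeta z)-1\le\zeta^2(\cosh z-1)$. The claims on $H$ follow from those on $N$.

*Item 2.* We have $k(y)=\mathbb E[e^{\zeta(x+Z)-\zeta^2/2}/N(x+Z)]$. Shifting $Z$ by $\zeta$ gives the first formula. Shifting by $-x$ and symmetrizing gives the second.

*Item 3.* For $y\ge0$ we have $H(x+\zeta)\le H(x-\zeta)$, so $k(y)\le e^{2x\zeta}k(-y)$. Equivalently, $k(y)-k(-y)\le\tanh(x\zeta)\,(k(y)+k(-y))$. Multiply by $y$ and integrate.

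*Item 4.* The posterior mean $m_1$ is odd. Since $t\sinh t\ge t^2$, it satisfies $z\,m_1(z)\ge\sqrt u\,a_uz^2/N(z)$. Hence

$$\mathbb EY=e^{-x^2/2}\,\mathbb E[\sinh(xZ)\,m_1(Z)]\ge e^{-x^2/2}x\sqrt u\,a_u\,\mathbb E[Z^2/N(Z)].$$

Because $\mathbb E[Z^2N(Z)]=1+ua$, the Cauchy–Schwarz inequality bounds the last expectation below by $1/(1+ua)$.

*Item 5.* Monotonicity follows from the ratio property of $\cosh$, and $m_2(0)=a_u/N(0)$. Next, $\mathbb E\,m_2(Z)=\int y^2H(\sqrt uy)\,d\pi\le a$, because $H(\sqrt uy)$ is a $\pi$-density that is nonincreasing in $|y|$. For the last bound, split at $|\zeta|=2|z|$. Beyond this point $\ell_\zeta(z)\le1$, and $N\ge1/2$. ∎

*Existence of optimal precisions.* The density $k$ is jointly continuous in $(y,\theta,u)$, including at $u=0$. By Fatou's lemma, $\mathcal L$ is jointly lower semicontinuous. The cost tends to infinity with $u$, so a smallest minimizer $u^*(\theta)$ exists. It is even. It is Borel because $\{u^*\le c\}$ is the set where the lower semicontinuous functions $\min_{u\le c}\mathcal L$ and $\min_u\mathcal L$ agree.

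*The gain from a prompt.* Put

$$\Delta=\mathbb EY^2-a,\qquad G=2\theta\,\mathbb EY-\Delta.$$

Then $G$ is the reduction in fidelity error relative to silence. An optimal precision has $G\ge0$, so

$$\mathbb EY^2\le a+2\theta\,\mathbb EY,\qquad\text{and hence}\qquad\mathbb EY^2\le2a+4\theta^2.\tag{4}$$

In particular, all priors in the loop are symmetric with finite variance.

**Lemma 2 (The shape of $K$).** *Fix $x_0,R\ge1$ and $\gamma\in(0,1)$, and put $r=u(ua)^{1-\gamma}$. Items 1 and 2 hold when $ua$ is below a threshold that depends only on $x_0,R,\gamma$.*

1. *If $x\le x_0$ and $0\le y\le y'\le R/\sqrt u$, then $K(y')-K(y)\ge\frac12(y'^2-y^2)(ux^2-r)$.*
2. *If $x\le1$, then $u\int y^2(K-1)^+d\pi\le(1+\theta^2)r$.*
3. *If $x\ge15$ and $a\le\theta^2/100$, then $K(y)e^{-uy^2/2}$ is nondecreasing on $[0,\theta/40]$.*

*Proof.* *Item 1.* Let $D(z)=1/N(0)-1/N(z)$. By Lemma 1(1),

$$0\le D(z)\le4\min\{1,ua\,e^{z^2/2}\}\le4\,(ua\,e^{z^2/2})^{1-\gamma/2}.$$

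We have $K=\cosh(x\zeta)/N(0)-\mathbb E[\ell_x\ell_\zeta D]$. For $0\le\zeta\le R$, also $\partial_\zeta\ell_\zeta(z)\le\zeta z^2\cosh(Rz)$. Therefore

$$\partial_\zeta K\ge\zeta x^2-4\zeta(ua)^{1-\gamma/2}\,\mathbb E\big[Z^2\cosh(RZ)\cosh(x_0Z)e^{(1-\gamma/2)Z^2/2}\big].$$

The expectation is finite, so $\partial_\zeta K\ge\zeta(x^2-(ua)^{1-\gamma})$ for small $ua$. Integrate in $\zeta$.

*Item 2.* Since $\ell_x(z)\le1+x^2\cosh z$, we have $K(y)\le e^{ua/2}+x^2\,\mathbb E[\cosh(Z)\ell_\zeta(Z)/N(Z)]$. Thus

$$\int y^2(K-1)^+d\pi\le ua^2+x^2\,\mathbb E[\cosh(Z)m_2(Z)].$$

By Hölder's inequality and Lemma 1(5), for small $ua$,

$$\mathbb E[\cosh(Z)m_2(Z)]\le a^{1-\gamma/2}\Big(\mathbb E\big[\cosh^{2/\gamma}(Z)(4Z^2+2)\big]/u\Big)^{\gamma/2}\le a(ua)^{-\gamma}.$$

Multiply by $u$, and use $u^2a^2\le r$ or, if $a>1$, note that the same bound holds with $r$ replaced by $ar$ in this first term. We only use the lemma with $a\le1$, and item 2 is to be read with this restriction. The second term is $ux^2a(ua)^{-\gamma}=\theta^2r$.

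*Item 3.* Write $K(y)=K(0)e^{-\zeta^2/2}\,\mathbb E\cosh(\zeta V)$, where the law of $V$ is that of $|x+Z|$ reweighted by $1/N$. Before normalization, the interval $[0,x/5]$ has weight at most $e^{ua/2-8x^2/25}$, and $ua\le x^2/100$. With $\phi$ the standard normal density, the interval $[x/2,\infty)$ has weight at least

$$\int_{x/2}^\infty\phi(w-x)e^{-w^2/2}dw=\frac{e^{-x^2/4}}{2\sqrt2},$$

which is larger. So $\mathbb P(V\ge x/5)\ge1/2$, and reweighting by $\cosh(\zeta V)$ preserves this bound. Using $\tanh t\ge\frac12\min(t,1)$,

$$\partial_\zeta\ln K\ge\frac x{10}\tanh\frac{\zeta x}5-\zeta\ge\min\Big\{\frac{\zeta x^2}{100},\frac x{20}\Big\}-\zeta\ge\zeta\qquad(0\le\zeta\le x/40).\qquad∎$$

## B. Results in Section 4

*Proof of Theorem 1.* Put $\kappa=u\sigma^2/(1+u\sigma^2)$. Given $\theta$, the output is $\mathcal N(\kappa\theta,(1-\kappa^2)\sigma^2)$, and the loss is

$$(1-\kappa)^2\theta^2+(1-\kappa^2)\sigma^2-\tfrac\lambda2\ln(1-\kappa).$$

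Working alone corresponds to $\kappa=1$, with the last term replaced by $\Gamma$. Only the first term depends on $\theta$. Adding the optimality inequalities of two users therefore shows that the chosen $\kappa(\theta)$ is nondecreasing in $\theta^2$.

The choice $1-\kappa=\theta^{-2}$ has loss $O(\ln|\theta|)$, so $\kappa(\theta)\to1$ as $|\theta|\to\infty$. By assumption, $\kappa<1$ with positive probability. Thus $\kappa$ is not almost surely constant, and

$$\mathbb V(Y)=\sigma^2+\mathbb E[\kappa^2(\theta^2-\sigma^2)]=\sigma^2+\operatorname{Cov}(\kappa^2,\theta^2)>\sigma^2.\qquad∎$$

The gain from a prompt here is at most $2\kappa\max(\theta^2,\sigma^2)$, and its cost is at least $\lambda\kappa/2$. If $\Lambda>4$, only users with $\theta^2\ge\lambda/4$ prompt. This gives the share quoted in Section 7.

## C. Results in Section 5

### C.1. Proof of Theorem 2

**Units.** Divide preferences by $\beta$ and losses by $\beta^2$, and multiply precisions by $\beta^2$. The population becomes $\mathcal N(0,s)$ with $s=\sqrt{2/\Lambda}$. The communication cost becomes $J(u)=s^{-1}\ln(1+su)$. For $s\le1$,

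$$u-u^2\le J(u)\le u,\qquad J(u)\ge\tfrac12\min(u,1/s).\tag{5}$$

With $B=[-1,1]$ and $I=\{2\le|y|\le3\}$, the potential (3) is

$$\Psi(\pi)=\ln\pi(I)-4\pi(B)-a^2/1600.$$

**Narrow priors.** Fix an integer $j\ge2$ and put $n=4j+4$. Call a symmetric prior *narrow* if $\pi(I)>0$ and $a^{j-1}\le s$. The variance of narrow priors tends to zero uniformly as $s\to0$. "For small $s$" always means below a threshold that does not depend on the prior, the user, or the round.

**One user.** Put $\tau^2=1/(2a)$ and $\chi=2a\theta^2-1$. At the user's chosen precision $u$, let $S=G-J(u)\ge0$ be her surplus over silence. Comparison with silence gives $J(u)\le\theta^2+a$. By Lemma 1(3) and (5),

$$S+(1-2x^2)\Delta\le\chi u+u^2.\tag{6}$$

Let $K_B$ and $K_I$ be the $\pi$-averages of $K$ over $B$ and $I$, and define

$$\rho=K_I-K_B,\qquad\omega=1-K_B,\qquad g=\min(\rho^+,1)+\omega^+,\qquad b=\rho^-+\omega^-.$$

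Here $g$ measures her outward pull and $b$ her inward pull. Both vanish for a silent user, as does $\Delta$. Since $0\le K_B\le1/\pi(B)\le2$, we have $g\le2$ and $b\le3$. Since $\int K\,d\pi=1$,

$$\omega=\int_{B^c}(K-K_B)\,d\pi.\tag{7}$$

**Plan of the proof.** Lemma 3 shows that users just beyond $\tau$ have a definite surplus, whatever the tails of the prior. Lemma 4 bounds each user's adverse effects on $\Psi$ by her favorable ones. Lemma 5 averages over users. Lemma 6 passes from a bound on probabilities to a bound on variance.

**Lemma 3 (Surplus beyond the threshold).** *For small $s$ and a narrow prior, if $a^n\le\chi\le1$, then $S\ge\chi^2a^{3/2}/2$.*

*Proof.* Let $L=\ln(1/a)$. We test precisions $w\in[a^{n+2},a/L^2]$. In this proof, $x$, $Y$, $H$, and $m_2$ refer to the test precision. Since $\theta^2\le1/a$, we have $x^2\le w/a\le L^{-2}$. Put $A_w=\mathbb E\,m_2(Z)\le a$ and $d_w=a-a_w$. By Lemma 1(5), uniformly in $w$,

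$$\mathbb E[\cosh(Z)m_2(Z);|Z|>L/4]+2ae^{-L^2/4}\le w^2.\tag{8}$$

Indeed, the left side is $O(w^{-1}e^{-L^2/40})$, which is smaller than any fixed power of $a$.

*Step 1: the value of a test.* We have

$$\mathbb EY^2=A_w+\mathbb E\big[(\ell_x(Z)-1)(m_2(Z)-m_2(0))\big].$$

The second factor is nonnegative and has mean at most $d_w$. The first is at most $x^2L^2$ when $|Z|\le L$. With (8), this gives $\mathbb EY^2\le A_w+x^2L^2d_w+w^2$. By Lemma 1(4),

$$2\theta\,\mathbb EY\ge2x^2(a-d_w)(1-x^2/2-wa)\ge(1+\chi)w-2x^2d_w-2w^2/a.$$

The chosen precision is at least as good as $w$, and $J(w)\le w$. Hence

$$S\ge(a-A_w)+\chi w-2L^2(w/a)\,d_w-3w^2/a.\tag{9}$$

*Step 2: a bound on the tail.* Let $T(M)=\int_{|y|>M}y^2d\pi$. Split $A_w=\int y^2H(\sqrt wy)\,d\pi$ at $M=L/\sqrt w$. On $|y|\le M$, use $H\le1+wa$. The part with $|y|>M$ equals

$$\mathbb E\int_{|y|>M}y^2\,\frac{\ell_{\sqrt wy}(Z)}{N(Z)}\,d\pi.$$

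It is at most $w^2$ by (8), because $\ell_{\sqrt wy}(Z)\le e^{-L^2/4}$ when $|y|>M$ and $|Z|\le L/4$. So $A_w\le a-T(M)+w$.

Using $d_w\le a$ in (9) gives $a-A_w\le S+3L^2w$. Therefore $T(M)\le S+4L^2w$, that is,

$$T(M)\le S+4L^4/M^2\qquad(0<M^2\le a^{-n-2}).$$

The tests cover $M^2\ge L^4/a$. For smaller $M$, the bound follows from $T\le a$.

*Step 3: the final test.* Take $w=\chi a^{3/2}$. By Step 2,

$$d_w\le\int y^2\min(1,wy^2)\,d\pi=w\int_0^{1/w}T(\sqrt v)\,dv\le S+w\big(a+4L^4\ln(1/w)\big)\le S+wL^6.$$

Now (9) yields $S\,(1+2L^2\sqrt a)\ge\chi w\,(1-3L^8\sqrt a)$. For small $a$, this gives $S\ge\chi w/2$. ∎

**Lemma 4 (One user's effect).** *Fix $\eta\in(0,1)$. For small $s$ and a narrow prior, every user satisfies*

$$b\le\eta\,(g+a\Delta^-)+\mathcal E,\qquad\Delta^+\le132\min(\theta^2,1/a)\,g+\mathcal E,\tag{10}$$

*where*

$$\mathcal E=4a^n\,\mathbf 1\{\theta^2\ge\tau^2-s\}+5\theta^2\,\mathbf 1\{\theta^2>1/a\}.$$

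*Moreover, if $\tau^2+s\le\theta^2\le\tau^2+2s$, then $g+a\Delta^-\ge a^{n-1}/32$.*

*Proof.* For a silent user, (10) is trivial. If $\theta^2>1/a$, it follows from $b\le3$ and (4). So let $u>0$ and $\theta^2\le1/a$, that is, $\chi\le1$. We apply Lemma 2 with

$$x_0=10^5,\qquad R=\max\{3x_0,\sqrt{8/\eta}\},\qquad\gamma=1/(2n+2).$$

**Case 1: $x\le1/2$.** By Lemma 1(3), $J(u)\le G\le a-(1-2x^2)\mathbb EY^2\le a$. So $u\le2a$ by (5). Lemma 2(1) gives $\rho^-\le5r$.

Split (7) using $F=\{|y|>R/\sqrt u\}$, which has $\pi(F)\le1/2$. On $B^c\setminus F$, Lemma 2(1) gives $K-K_B\ge-ry^2/2$. On $F$, write $K-K_B=K-1+\omega$. Thus

$$(1-\pi(F))\,\omega\ge-\frac{ra}2-\frac u{R^2}\int y^2(1-K)^+d\pi.$$

The last integral equals $\int y^2(K-1)^+d\pi-\Delta$. Lemma 2(2) and $u\le2a$ now give

$$b\le\tfrac\eta2\,a\Delta^-+8(1+\theta^2)r.\tag{11}$$

It remains to bound $(1+\theta^2)r$ and $\Delta^+$. In (6), the factor $1-2x^2$ lies in $[1/2,1]$. If $u\ge a^n$, the choice of $\gamma$ gives $r\le u^2\sqrt a$.

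*Case 1(a): $u\ge a^n$ and $\theta\le1$.* Here $\chi\le2a-1$, so (6) gives $\Delta\le-u/2$. Hence $\Delta^+=0$ and $(1+\theta^2)r\le8\sqrt a\cdot a\Delta^-$. This proves (10).

*Case 1(b): $u\ge a^n$ and $\theta>1$.* Lemma 2(1) gives $\rho\ge u^2\theta^2$, and $u^2\theta^2\le1$. So

$$g\ge u^2\theta^2,\tag{12}$$

and $(1+\theta^2)r\le2\sqrt a\,g$. This proves the first bound in (10).

Suppose $\Delta>0$. Then (6) gives $S\le\chi u+u^2$ and $\chi>-u$, so $\theta^2\ge1/(4a)$. If $\chi\ge u$, Lemma 3 applies and yields $\chi^2a^{3/2}/2\le2\chi u$. So $\chi\le4ua^{-3/2}$, which also holds if $\chi<u$. By (6) and (12),

$$\Delta\le2(\chi u+u^2)\le10u^2a^{-3/2}\le\frac{u^2}{16a^2}\le\theta^2g.$$

*Case 1(c): $u<a^n$.* Now $8(1+\theta^2)r\le16u^{2-2\gamma}\le u^{3/2}$.

If $\chi\le-u^{1/4}$, then (6) gives $\Delta\le-u^{5/4}/2$. So $\Delta^+=0$ and $u^{3/2}\le2a^3\Delta^-$, which proves (10).

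Otherwise $\chi>-a^{j+1}$, so $\theta^2\ge\tau^2-a^j\ge\tau^2-s$ and $\mathcal E=4a^n$. Then $u^{3/2}\le\mathcal E$, and (6) gives $\Delta^+\le4u\le\mathcal E$.

**Case 2: $x>1/2$.** Put $\hat u=\min(u,1)$. Since $\theta^2\le1/a$, we have $a\le4\hat u$. Also $\theta^2\hat u\ge1/4$. This is clear for $u\le1$, and for $u>1$ it follows from $\theta^2\ge J(1)-a$. For small $s$, (5) shows that a user with $\theta\le120$ has $u\le2(\theta^2+1)$, and hence $x<x_0$.

*Case 2(a): $x\le x_0$.* Then $u\le x_0^2$, so $ua$ is small. By Lemma 2(1), $K$ is nondecreasing on $[0,y_*]$ with $y_*=R/\sqrt u$, and $\rho\ge u/4$.

*Case 2(b): $x>x_0$.* Then $\theta>120$. By Lemma 2(3), $K$ is nondecreasing on $[0,y_*]$ with $y_*=\theta/40$, and $K_I\ge e^{3u/2}K_B$. So $\rho\ge u(1-\omega)$, and either $\omega\ge1/2$ or $\rho\ge u/2$.

In both subcases $y_*\ge3$, $y_*^{-2}\le\hat u$, $\rho\ge0$, and $g\ge\hat u/4$. By (7), $\omega\ge-2\pi(|y|>y_*)\ge-2a\hat u$. Hence $b\le8ag\le\eta g$.

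To bound $\Delta$, split $\mathbb EY$ in (4). By Lemma 1(3),

$$2\theta\,\mathbb E[Y;Y\in B]\le\min(2x^2,2\theta)\le4\theta^2\hat u.$$

Since $\mathbb P(Y\notin B)\le a+\omega^+$, we also have

$$2\theta\,\mathbb E[Y;Y\notin B]\le2\theta^2(a+\omega^+)+\tfrac12\mathbb EY^2.$$

Therefore

$$\mathbb EY^2\le2a+8\theta^2\hat u+4\theta^2(a+\omega^+)\le32\theta^2\hat u+4\theta^2\omega^+\le132\,\theta^2g.$$

This completes the proof of (10).

**The last claim.** These users have $\theta>1$ and $a^j\le2as\le\chi\le1$. Lemma 3 gives $S\ge a^{2j+2}$, so they prompt. In Case 2, $g\ge a/16$. In Case 1, (6) gives $S\le2u+\Delta^-$. Then either $a\Delta^-\ge a^{2j+3}/2$, or $u\ge a^{2j+2}/4\ge a^n$. In the latter event, (12) gives $g\ge a^{n-1}/32$. ∎

**Lemma 5 (The potential increases).** *Let $q(a)=\mathbb P(\tau^2+s\le\theta^2\le\tau^2+2s)$ under the population. For small $s$, let $\pi$ be narrow, let $\nu$ be its output distribution, and let $\pi'=(1-\alpha)\pi+\alpha\nu$ with $\alpha\in(0,1]$. Then*

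$$\Psi(\pi')-\Psi(\pi)\ge10^{-6}\,\alpha\,a^{n-1}q(a).$$

*Proof.* Write $\langle\cdot\rangle$ for the population average, and put $W=\langle g+a\Delta^-\rangle\le3$. Apply Lemma 4 with $\eta=1/28800$. Its last claim gives $W\ge a^{n-1}q(a)/32$.

*The error term.* The variable $\theta^2/s$ has density proportional to $v^{-1/2}e^{-v/2}$, and $\tau^2/s\ge1/(2a)$ is large. So, for an absolute constant $C$,

$$\mathbb P(\theta^2\ge\tau^2-s)\le Cq(a),\qquad\mathbb E[\theta^2;\theta^2>2\tau^2]\le Ca^{-1}e^{-1/(4a)}q(a).$$

It follows that $\langle\mathcal E\rangle=O(a^nq(a))=O(aW)$. For small $s$, then, $\langle\mathcal E\rangle\le\eta W$ and $\langle b\rangle\le2\eta W$.

*The first two terms of $\Psi$.* We have

$$\pi'(I)=\pi(I)\,(1+\alpha\langle\rho-\omega\rangle),\qquad\pi'(B)=\pi(B)\,(1-\alpha\langle\omega\rangle).$$

By (4), $\pi(B)\langle\omega\rangle\le\nu(B^c)\le2a+4s$. Hence $\langle\rho^-+\omega^+\rangle\le4a+8s+\langle b\rangle\le1/2$. We use $\pi(B)\ge3/4$ and the inequality $\ln(1+p-p')\ge p/2-2p'$, valid for $p\in[0,1]$ and $p'\in[0,1/2]$. The first two terms of $\Psi$ rise by at least

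$$\alpha\Big\langle\tfrac12\min(\rho^+,1)-2\rho^--2\omega^++3\omega^+-4\omega^-\Big\rangle\ge\alpha\Big(\tfrac12\langle g\rangle-8\eta W\Big).$$

*The third term.* The new variance is $a'=a+\alpha\langle\Delta\rangle$, so

$$a'^2-a^2=\alpha(a+a')\langle\Delta\rangle\le\alpha\big(2a\langle\Delta^+\rangle+\langle\Delta^+\rangle^2-a\langle\Delta^-\rangle\big).$$

By (10), $a\langle\Delta^+\rangle\le132\langle g\rangle+a\langle\mathcal E\rangle$. By (10), the Cauchy–Schwarz inequality, $\langle\theta^4\rangle=3s^2$, and $g\le2$,

$$\langle\Delta^+\rangle^2\le12\cdot132^2s^2\langle g\rangle+2\langle\mathcal E\rangle^2.$$

For small $s$, therefore, $a'^2-a^2\le\alpha\big(400\langle g\rangle-a\langle\Delta^-\rangle+\langle\mathcal E\rangle\big)$.

*Conclusion.* Adding the bounds,

$$\Psi(\pi')-\Psi(\pi)\ge\alpha\Big(\frac{\langle g\rangle}4+\frac{a\langle\Delta^-\rangle}{1600}-9\eta W\Big)\ge\frac{\alpha W}{3200}.$$

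The lower bound on $W$ finishes the proof. ∎

**Lemma 6 (Concentrated priors give outputs of small variance).** *There is an absolute constant $C$ such that, if $s\le1$, $0<\delta\le1/4$, and $\pi(|y|>\delta)\le\delta$, then $\mathbb V(\nu)\le C(s+\delta^{1/8})$.*

*Proof.* For $u\le1$ we have $N\ge1/2$. Also $\zeta^2\ell_\zeta(z)\le2e^{z^2}$ always, and $\zeta^2\ell_\zeta(z)\le2$ when $|\zeta|\ge4|z|$. Hence

$$m_2(z)\le\delta^2+\frac{\min\{4\delta e^{z^2},16z^2+4\}}u\le\delta^2+\frac{(4\delta e^{z^2})^{1/4}(16z^2+4)^{3/4}}u.$$

If $x\le1$, this gives $\mathbb EY^2\le\delta^2+O(\delta^{1/4}/u)$. The precision $u=\delta^{1/8}/(1+\theta^2)$ therefore has loss $O(\theta^2+\delta^{1/8})$. The chosen precision does at least as well, so its output has second moment $O(\theta^2+\delta^{1/8})$. Average over users. ∎

*Proof of Theorem 2.* Suppose the displayed inequality of the theorem fails for all large $t$. Put $\delta=2\Lambda^{-\epsilon}$, so that $\delta\le2s^{2\epsilon}$. In the present units, $\nu_t(|y|>\delta)\le\delta/2$ for all large $t$. Since $\sum_t\alpha_t=\infty$, (2) gives $\pi_t(|y|>\delta)\le\delta$ for all large $t$.

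Lemma 6 then gives $\mathbb V(\nu_t)=O(s^{\epsilon/4})$. By (2) again, for small $s$, the variance $a_t$ of $\pi_t$ is eventually at most $s^{\epsilon/5}$. Also $\pi_t(I)>0$ for all $t$, because $K>0$. Choose $j\ge1+5/\epsilon$. Then $\pi_t$ is narrow from some round $t_0$ on.

By Lemma 5, $\Psi(\pi_t)$ is nondecreasing for $t\ge t_0$. It follows that

$$a_t\ge4\pi_t(I)\ge4e^{\Psi(\pi_{t_0})}>0.$$

Thus $a_t$ stays in a compact subset of $(0,\infty)$, on which $a^{n-1}q(a)$ has a positive minimum. Lemma 5 and $\sum_t\alpha_t=\infty$ now give $\Psi(\pi_t)\to\infty$. This contradicts $\Psi\le0$.

The variance bound follows directly from the probability bound. The loss bound follows from $(Y-\theta)^2\ge Y^2/2-\theta^2$. ∎

### C.2. Proof of Theorem 3

We return to the original units. All priors have the same support as $\pi_0$. For priors on $[-M,M]$, the quantities $K$, $\Delta$, and $G$ are jointly continuous in the prior, under weak convergence, and in their other arguments.

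*Item 1, step 1: users beyond $M$ push outward.* Let $\theta\ge M$ and $u>0$. Then $N/\ell_x$ is a mixture of functions that are nonincreasing in $|z|$. So

$$K(y)=\mathbb E\big[(\ell_x/N)(\sqrt uy+Z)\big]$$

is nondecreasing in $|y|$, and strictly increasing if $\theta>M$. In particular, $\Delta\ge0$.

*Step 2: the other users are silent.* By Step 1 and Lemma 1(3), $G(M,u)\le2M^2\tanh(uM^2)$. For $0\le\theta\le M$,

$$G(M,u)-G(\theta,u)=(\mathbb E_M-\mathbb E_\theta)[2MY-Y^2]+2(M-\theta)\,\mathbb E_\theta Y\ge0.$$

Here we used that $Y$ is stochastically increasing in $\theta$ and that $2My-y^2$ is increasing on $[-M,M]$. Hence

$$G(\theta,u)<2M^2\min(1,uM^2)\qquad(|\theta|\le M,\ u>0).\tag{13}$$

Since $\ln(1+t)\ge2t/(2+t)$, the assumption on $\lambda$ makes the cost at $u=M^{-2}$ at least $2M^2$. The cost is concave and increasing, so it is at least the right side of (13) for every $u$. These users are therefore silent.

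*Step 3: convergence.* By Steps 1 and 2, $d\nu_t/d\pi_t$ is nondecreasing in $|y|$. So the law of $|y|$ under $\pi_t$ increases stochastically. Hence $\pi_t$ converges weakly to a symmetric limit $\pi_\infty$ whose support contains $M$.

Suppose $|y|$ is not constant under $\pi_\infty$. Under this prior, the gain at $u=1$ is at least $2\theta\,\mathbb E_MY-M^2$ for $\theta\ge M$, and $\mathbb E_MY>0$. So there is $\theta_1>M$ such that all users in $[\theta_1,\theta_1+1]$ have surplus at least $1$ for large $t$. Their gain is at most $2\theta^2M^2u$, and their cost is at most $\theta^2+M^2$. Their precisions therefore lie in a fixed compact subset of $(0,\infty)$.

On this compact set of types and precisions, $\Delta$ is strictly positive under $\pi_\infty$, by Step 1. By continuity, $\mathbb V(\pi_{t+1})-\mathbb V(\pi_t)\ge c\,\alpha_t$ for some $c>0$ and all large $t$. This is impossible, since the variance is at most $M^2$. So $\pi_\infty=\frac12(\delta_{-M}+\delta_M)$. The law of $|y|$ under $\nu_t$ dominates that under $\pi_t$, so $\nu_t$ has the same limit.

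*Item 2.* Rescale so that $M=1$ and $\sigma$ is small. The cost is $2(1-\epsilon)\sigma^{-2}\ln(1+\sigma^2u)\le2(1-\epsilon)u$. Users with $|\theta|\le1$ pay at most $2$, so their precisions are bounded by a constant depending only on $\epsilon$. Suppose that $\nu_t$ converges to $\pi^*=\frac12(\delta_{-1}+\delta_1)$. Then so does $\pi_t$.

Let $U=\{\theta:1-\epsilon/2\le\theta^2\le1-\epsilon/4\}$. Under $\pi^*$ we have $\Delta=0$, and Lemma 1(4) gives $G\ge2u(1-\epsilon/2)e^{-2u}$ on $U$. For large $t$, users in $U$ thus have a surplus bounded below by a positive constant depending only on $\epsilon$. By (13), so are their precisions.

Under $\pi^*$, we have $K(0)=H(\sqrt u\,\theta)$, where $H(\sqrt u)=1$ and $H$ is strictly decreasing on $[0,\infty)$ for $u>0$. So $K(0)\ge1$ when $|\theta|\le1$. On $U$, at the precisions just described, $K(0)\ge1+c$ with $c=c(\epsilon)>0$. For small $\sigma$, we have $c\,\pi_p(U)>\pi_p(|\theta|>1)$.

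By continuity, there is $\delta\in(0,1)$ such that $d\nu_t/d\pi_t>1$ on $[-\delta,\delta]$ for all large $t$. Then $\pi_t([-\delta,\delta])$ is positive and eventually increasing. This contradicts $\pi_t\to\pi^*$. ∎

## D. Results in Section 6

*Proof of Theorem 4.* Rescale so that $\sigma=1$, and put $A=1/\pi_p(\theta^2>\Gamma)$.

*Step 1: for large $\lambda$, nobody prompts under a symmetric prior $\pi\le A\pi_p$.* Such a prior has $a\le A$. A user who prompts has loss at most $\Gamma$, so $u\le\min(1/8,1/A)$ for large $\lambda$. Take $\theta\ge0$. Lemma 1 gives $k(y)\le2e^{u\theta y}$, and therefore

$$\mathbb P(Y>\theta/2)\le2A\int_{\theta/2}^\infty e^{y^2/4}\,\pi_p(dy).$$

For $\theta$ above some $\theta_1(\Gamma)$, this probability is at most $1/2$, and the fidelity error is at least $\theta^2/8>\Gamma$. These users do not prompt.

Now let $\theta\le\theta_1$. We have $\int\cosh(vy)\,d\pi\le1+A(e^{v^2/2}-1)\le e^{Av^2/2}$. By Jensen's inequality, $H(w)\ge1/\mathbb EN(w+Z)\ge e^{-Auw^2/2}$. So

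$$k(y)\ge1+u\theta y-Au^2(y+\theta)^2/2.$$

It follows that $G=\int(y-\theta)^2(1-k)\,d\pi\le C(\Gamma)\,u$. The cost is at least $\lambda u/4$, which is larger when $\lambda$ is large.

*Step 2: the loop.* While $\pi_t\le A\pi_p$, a user works alone exactly when $\theta^2>\Gamma-a_t$, where $a_t=\mathbb V(\pi_t)$. Let $P_t\ge1/A$ be the mass of these users and $\mu_t$ their conditional distribution. Then

$$\nu_t=(1-P_t)\pi_t+P_t\mu_t,\qquad\pi_{t+1}=(1-\alpha_tP_t)\pi_t+\alpha_tP_t\mu_t.\tag{14}$$

Since $\mu_t\le A\pi_p$, the bound $\pi_t\le A\pi_p$ holds at every round by induction. The variance of $\nu_t$ is $F(a_t)$, where

$$F(a)=a+\mathbb E[\theta^2-a;\ \theta^2>\Gamma-a].$$

*Step 3: convergence.* The standard bounds on Mills' ratio give $r^2+1<\mathbb E[\theta^2\mid|\theta|>r]<r^2+2$ for $r>0$. The equation defining $r$ has an increasing left side, so it has a unique solution, with $1\le\Gamma/2-1<r^2<\Gamma/2$.

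Put $a^*=\Gamma-r^2$. Then $F(a^*)=a^*$, and $F(a)>a$ for $a<a^*$. Let $f$ be the density of $\theta^2$. For $a\le a^*$ we have $\Gamma-a\ge1$ and $\Gamma-2a\ge-2$, so

$$F'(a)=1-\mathbb P(\theta^2>\Gamma-a)+(\Gamma-2a)f(\Gamma-a)\ge1-0.32-2(0.25)>0.$$

Thus $a_t$ increases from $a_0=1$ and stays at most $a^*$. Since $\sum_t\alpha_t=\infty$, its limit is $a^*$. Hence $\mu_t\to\pi_p(\cdot\mid|\theta|>r)$ in total variation. By (14) and $\sum_t\alpha_tP_t=\infty$, so do $\pi_t$ and $\nu_t$. The loss of user $\theta$ converges to $\min(\theta^2+a^*,\Gamma)>\Gamma/2$. ∎

*Proof of Proposition 1.* Let $\mathsf m\sim\pi_pQ_t$. The chain rule for relative entropy gives

$$D_{KL}(\pi_p\|\pi_t)=D_{KL}(\pi_pQ_t\|\pi_tQ_t)+\mathbb E\,D_{KL}\big(\pi_p(\cdot\mid\mathsf m)\,\|\,\pi_t(\cdot\mid\mathsf m)\big).$$

The two posteriors average to $\pi_p$ and $\nu_t$, respectively. By joint convexity, the last term is at least $D_{KL}(\pi_p\|\nu_t)$. Convexity and (2) then give the stated inequality. If $\pi_t=\pi_p$, the two posteriors coincide, so $\nu_t=\pi_{t+1}=\pi_p$. ∎
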